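# THE NATURAL RATE OF CONVERGENCE OF THE REDUCED GRADIENT METHOD AT DEGENERATE MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized reduced steepest descent method of Gabay and Luenberger converges at the Kantorovich rate when the reduced Hessian at the solution is positive definite. This paper removes that hypothesis. We consider sequences converging to a regular local minimizer, computed with a fixed partition, a local linesearch and exact restoration. For twice continuously differentiable problems satisfying a gradient inequality, we prove a bound which contains the Kantorovich ratio and remains informative at degenerate and nonisolated minimizers. For analytic problems, the exact rate is found for every sequence whose gradients do not approach eigendirections. At a strict minimizer of an analytic problem whose reduced Hessian is singular and nonzero, we show that $k^{p/(p-2)}$ times the error in the objective always has a limit, where $p$ is the order of growth. We compute the largest possible limit and prove that it is attained in every such problem.

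**1. Introduction.** Steepest descent with a linesearch is the usual standard against which gradient methods are measured. Near a minimizer whose Hessian has extreme eigenvalues $0<m\le M$, the errors $e_k=f(x^k)-f(x^*)$ satisfy

$$(*)\qquad \limsup_{k\to\infty}\frac{e_{k+1}}{e_k}\le\Big(\frac{M-m}{M+m}\Big)^2 .$$

This estimate goes back to Kantorovich [13], and Luenberger [17] carried it to descent along geodesics of a constraint surface. Gabay and Luenberger [11, Theorem 2] obtained it for an implementable method, the generalized reduced steepest descent (GRSD) algorithm, in which the Lagrangian is minimized along a tangent line. There $m$ and $M$ belong to the reduced Hessian, and the ratio is called the *natural rate* of the problem. Their theorem is stated for an isolated minimizer, but its proof requires $m>0$.

Later work has extended $(*)$ to retractions on manifolds [2] and to a nonasymptotic bound for smooth strongly convex functions [8]. For positive definite quadratics, Akaike [3] showed that the directions eventually alternate, and this determines the rate of each sequence; see also [10], [20]. For nonisolated minimizers satisfying the Polyak–Łojasiewicz inequality, the geometry is described in [18], and optimal rates for constant steps are given in [14]. In all these cases convergence is linear.

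At a general degenerate minimizer, the available estimates combine Łojasiewicz's inequality with a sufficient decrease condition [1], [4], [19]. They bound the error by a power of $k$. They neither give the best constant nor decide whether a linesearch, whose steps may be arbitrarily long, does better on a given problem. Exact polynomial rates are known for gradient flows, by work of Choi and Hung [6] based on that of Kurdyka, Mostowski and Parusiński [15].

Our purpose is to find the natural rate when $m=0$. In §3 progress is measured in units of gradient flow time. For $C^2$ data satisfying a gradient inequality, we obtain a single lower bound on the progress of an iteration. It is $(*)$ at a nondegenerate minimizer and $2/M$ at a degenerate one, where sufficient decrease gives only $1/(2M)$. In §4, for analytic data, we find the exact rate of every convergent sequence whose gradients do not approach eigendirections.

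The principal result is in §5. Let the data be analytic, let $x^*$ be a strict local minimizer with $0=m<M$, and let $c\rho^p$ be the leading term of the least increase of the objective at distance $\rho$ in the independent variables. Then every GRSD sequence converging to $x^*$ satisfies

$$(**)\qquad \lim_{k\to\infty}k^{p/(p-2)}e_k\ \le\ c\Big(\frac{M}{2cp(p-2)}\Big)^{p/(p-2)} .$$

The limit exists, and *in every such problem* equality holds for starting points arbitrarily near $x^*$. The results also hold for unconstrained steepest descent with a local exact linesearch. To our knowledge, $(**)$ and its attainment are new in that case too.

**2. Notation.** We consider the problem

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:R^n\to R$ and $h:R^n\to R^{n-d}$ are at least of class $C^2$, and $d\ge1$. Let $x^*$ be a local minimizer. We fix a partition $x=(x_B,x_R)$ for which $\nabla_Bh(x^*)$ is nonsingular. The feasible points near $x^*$ are then functions $x(z)$ of $z=x_R-x_R^*\in R^d$. The reduced objective

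$$\phi(z)=f(x(z))-f(x^*)$$

is nonnegative near $0$. Put $l(x,\lambda)=f(x)+\lambda h(x)$ and

$$\lambda(x)=-\nabla_Bf\,(\nabla_Bh)^{-1},\qquad T(x)=\begin{bmatrix}-(\nabla_Bh)^{-1}\nabla_Rh\\ I\end{bmatrix}.$$

The gradient and Hessian of $\phi$ are $r={}^tT\,{}^t\nabla f$ and $\Phi={}^tTLT$, where $L$ is the Hessian in $x$ of $l$ at $(x,\lambda(x))$ [11, §3.1].

The matrix $A=\Phi(0)$ is positive semidefinite. Its smallest and largest eigenvalues are $m$ and $M$, its pseudoinverse is $A^\dagger$, and $P$ is the orthogonal projector on its kernel. If $A\neq0$, its smallest positive eigenvalue is $m_+$. For iterates $x^k=x(z_k)$ we write $e_k=\phi(z_k)$, $r_k=r(z_k)$, $\Phi_k=\Phi(z_k)$, and

$$\Delta_k=e_k-e_{k+1},\quad u_k=\frac{r_k}{|r_k|},\quad \mu_k=\langle u_k,\Phi_ku_k\rangle,\quad s_k=|\Phi_ku_k-\mu_ku_k| .$$

Thus $s_k$ measures how far $r_k$ is from being an eigenvector. The symbol $\sim$ means that a quotient tends to $1$, and $C$ denotes constants which may change from line to line.

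For analytic data we use Łojasiewicz's inequality [16]: an analytic $g\ge0$ with $g(0)=0$ satisfies $|\nabla g|\ge\kappa g^\beta$ near $0$, for some $\kappa>0$ and $\beta\in(0,1)$. We also use three facts about globally subanalytic sets and functions [5], [9]:

- A point in the closure of such a set is the end of an arc in the set (curve selection).
- A function of one variable has a Puiseux expansion at $0^+$, which may be differentiated termwise.
- A subset of $R$ is a finite union of points and intervals.

**3. The natural rate for twice differentiable problems.**

**3.1. The algorithm.** The method of [11] has parameters $\sigma\in(0,\frac12)$ and $\rho_1,\rho_2\in(0,1)$. From a feasible $x^k$ it proceeds as follows.

GRSD ALGORITHM.

*Step* 1. Compute $\lambda^k=\lambda(x^k)$, $T^k=T(x^k)$ and $r_k$. If $r_k=0$, stop.

*Step* 2. Let $\chi(\alpha)=l(x^k-\alpha T^kr_k,\lambda^k)$. Find a stationary point $\alpha_k>0$ such that $\chi$ is nonincreasing on $[0,\alpha_k]$, for example the first local minimizer. Set $\theta=\alpha_k$.

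*Step* 3. Starting from $x^k-\theta T^kr_k$, restore feasibility by the modified Newton iteration in $x_B$. If this fails, replace $\theta$ by $\rho_1\theta$ and repeat the step.

*Step* 4. If the objective has decreased by less than $\sigma\theta|r_k|^2$, replace $\theta$ by $\rho_2\theta$ and return to Step 3. Otherwise accept the point as $x^{k+1}$ and set $\theta_k=\theta$.

As in the analysis of [11], restoration is taken to be exact. The modified Newton iteration is a contraction near $x^*$. Hence, when $x^k$ and the trial point are near $x^*$, restoration succeeds and gives $x(z_k-\theta r_k)$. A *convergent sequence* will mean an infinite sequence produced by the algorithm and tending to $x^*$. For large $k$ it satisfies $z_{k+1}=z_k-\theta_kr_k$ and $0<e_{k+1}<e_k$.

**3.2. The step size.** At a degenerate minimizer the step sizes need not be bounded, and the Lagrangian is then a poor model of $\phi$. The next lemma shows that such steps are productive nonetheless.

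LEMMA 1. (a) *Fix $\eta>0$. If $z_k$ is near enough to $0$ and $\mu_k\ge\eta$, then $\alpha_k$ is uniquely determined, is a simple zero of $\chi'$, and is accepted. Uniformly as $z_k\to0$,*

$$\theta_k=\frac1{\mu_k}+o(1),\qquad \Delta_k=\Big(\frac1{2\mu_k}+o(1)\Big)|r_k|^2 .$$

*For $C^3$ data, $\theta_k=1/\mu_k+O(|r_k|)$.*

(b) *If $z_k\to0$ and $\mu_k\to0$ along a subsequence, then $\Delta_k/|r_k|^2\to\infty$ along it.*

*Proof.* At $\alpha=0$, both $\chi(\alpha)$ and $\phi(z_k-\alpha r_k)$ have first derivative $-|r_k|^2$ and second derivative $\mu_k|r_k|^2$. On a fixed interval $[0,K]$ both second derivatives equal $(\mu_k+o(1))|r_k|^2$. For $C^3$ data the $o(1)$ is $O(|r_k|)$.

For (a), take $K=2/\eta$. Then $\chi$ is strictly convex on $[0,K]$, with its minimum at $1/\mu_k+o(1)$, and this point must be $\alpha_k$. The decrease of $\phi$ there is $(\frac12+o(1))\alpha_k|r_k|^2$, which passes Step 4.

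For (b), fix any $K$. Eventually $\alpha_k>K$, and every trial value $\theta\le K$ passes Steps 3 and 4. Therefore $\theta_k\ge\min(\rho_1,\rho_2)K$, while $\Delta_k\ge\sigma\theta_k|r_k|^2$. □

The lemma also holds for the idealized method, in which $\chi(\alpha)$ is replaced by $\phi(z_k-\alpha r_k)$ and $\theta_k=\alpha_k$. In that case (b) follows from $\Delta_k\ge e_k-\phi(z_k-Kr_k)$. Nothing else about the step will be used, so all our results apply to that method, and in particular to unconstrained problems.

**3.3. Convergence properties.** A positive continuous function $\omega$ on an interval $(0,t_0)$ will be called a *gauge* if

$$|r(z)|^2\ge(1-o(1))\,\omega(\phi(z))\qquad\text{as } z\to0,\ \phi(z)>0,\tag{1}$$

and if, as $t\to0$, the quotient $\omega(t)/2t$ has a finite limit $\nu\ge0$ and $\omega(t')/\omega(t)\to1$ whenever $t'/t\to1$. If $m>0$, then $2mt$ is a gauge. Every analytic problem has a gauge $\kappa t^{2\beta}$ with $\frac12<\beta<1$. Define

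$$I_k=\int_{e_{k+1}}^{e_k}\frac{dt}{\omega(t)} .$$

This is the time needed to descend from $e_k$ to $e_{k+1}$ by a gradient flow on which $|r|^2=\omega(\phi)$.

THEOREM 1 (Natural rate). *Let $f$ and $h$ be of class $C^2$, let $\omega$ be a gauge, and let $\{x^k\}$ be a convergent sequence. Then $\nu\le M$, and*

$$\liminf_{k\to\infty}I_k\ \ge\ \frac1\nu\log\frac{M+\nu}{M-\nu},\tag{2}$$

*where the right side means $2/M$ if $\nu=0$, and $+\infty$ if $\nu=M$. If $\nu>0$, then $(*)$ holds with $m_+$ in place of $m$. If $s_k\to0$, then $I_k\to\infty$.*

*Proof.* The idea is to apply (1) at auxiliary points near the iterates. Along a subsequence for which $u_k\to u$, we have $\mu_k\to\mu=\langle u,Au\rangle$, and for each fixed vector $v$,

$$\begin{aligned}\phi(z_k-|r_k|v)&=e_k-|r_k|^2\big(\langle u,v\rangle-\tfrac12\langle v,Av\rangle+o(1)\big),\\ r(z_k-|r_k|v)&=|r_k|\big(u-Av+o(1)\big).\end{aligned}\tag{3}$$

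If $s_k\to0$, then $u$ is an eigenvector of $A$.

Suppose first that $\nu>0$. By (1), every subsequence has a further one along which $u_k\to u$ and $e_k/|r_k|^2\to E<\infty$. From $\phi\ge0$, (1) and (3),

$$0\le E-\langle u,v\rangle+\tfrac12\langle v,Av\rangle\le\frac{|u-Av|^2}{2\nu}\qquad\text{for all }v .$$

Letting $v$ range over $\ker A$ shows that $Pu=0$, so $A\ne0$ and $\mu\ge m_+$. The choice $v=A^\dagger u$ gives $E=\frac12\langle u,A^\dagger u\rangle$. Adding to this $v$ a unit eigenvector for $m_+$ gives $m_+/2\le m_+^2/2\nu$, that is, $\nu\le m_+$. Lemma 1(a) and the Kantorovich inequality on the range of $A$ now yield

$$\frac{e_{k+1}}{e_k}\to1-\frac1{\mu\langle u,A^\dagger u\rangle}\le\Big(\frac{M-m_+}{M+m_+}\Big)^2 .$$

The limit is zero if $u$ is an eigenvector. Since $I_k\sim(2\nu)^{-1}\log(e_k/e_{k+1})$, all the assertions follow.

Suppose next that $\nu=0$. Let $N>0$ satisfy $NM<2$; if $s_k\to0$, let $N>0$ be arbitrary. We claim that $\Delta_k\ge N\omega(e_k)$ for large $k$.

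If not, the opposite inequality holds along a subsequence with $u_k\to u$. By (1), $\Delta_k/|r_k|^2$ is bounded along it. Lemma 1 then gives $\mu>0$ and $\Delta_k\sim|r_k|^2/2\mu$. In particular,

$$|r_k|^2=O(\omega(e_k))=o(e_k).$$

Take $v=A^\dagger u$ in (3). At the auxiliary point the objective is $e_k(1+o(1))$ and the gradient is $|r_k|(Pu+o(1))$. Applying (1) there, we obtain

$$\omega(e_k)\le(|Pu|^2+o(1))|r_k|^2,$$

and hence $1\le2N\mu|Pu|^2$. If $u$ is an eigenvector, then $\mu>0$ forces $Pu=0$, a contradiction. In general $\mu\le M(1-|Pu|^2)$, so

$$1\le2NM|Pu|^2(1-|Pu|^2)\le NM/2,$$

which contradicts $NM<2$. This proves the claim.

As $\omega(e_k)=o(e_k)$, the integral of $1/\omega$ over $[e_k-N\omega(e_k),e_k]$ tends to $N$. Thus $\liminf I_k\ge N$. □

Theorem 2 of [11] is the case $\omega(t)=2mt$. If $\omega(t)=\kappa t^{2\beta}$ with $\frac12<\beta<1$, summation of (2) gives

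$$\limsup_{k\to\infty}k^{1/(2\beta-1)}e_k\le\Big(\frac{M}{2\kappa(2\beta-1)}\Big)^{1/(2\beta-1)},\tag{4}$$

and the left side is zero when $s_k\to0$.

**4. The exact rate for analytic problems.** From now on $f$ and $h$ are real analytic near $x^*$. We first study an idealized motion in continuous time, and then show that the iterates follow it.

**4.1. The idealized descent curve.** Let $g\ge0$ be analytic near the origin of a Euclidean space, with $g(y)=O(|y|^3)$. A *$K$-trajectory* is a locally Lipschitz curve $y(t)$, $t\ge0$, which tends to $0$, lies in $\{g>0\}$, and satisfies

$$|\dot y+\nabla g(y)|\le K|y|\,|\nabla g(y)|\qquad\text{almost everywhere.}$$

Write $\rho=|y|$ and $F_q=g/\rho^q$ for rational $q>0$. A real number $\gamma$ is an *asymptotic critical value* of $F_q$ if $F_q\to\gamma$ and $\rho|\nabla F_q|\to0$ along some sequence tending to $0$. By [15, Proposition 5.1], each $F_q$ has only finitely many such values.

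The rate in part (a) below is that of Choi and Hung [6], and the method is that of [15, §§4–6]. We give a proof because part (b) needs an estimate which is uniform over trajectories.

PROPOSITION 1. (a) *There is a finite set of pairs $(q,\gamma)$, with $q\ge3$ rational and $\gamma>0$, depending only on $g$, such that each $K$-trajectory satisfies, for one of them,*

$$g(y)\sim\gamma|y|^q,\qquad |y|^{q-2}\sim\frac1{\gamma q(q-2)\,t}.$$

(b) *Suppose that $p$ is rational and $\liminf_{y\to0}F_p=c\in(0,\infty)$. There are $\varepsilon,\delta>0$, depending only on $g$ and $K$, such that $(q,\gamma)=(p,c)$ for every $K$-trajectory contained in $|y|<\delta$ with $F_p(y(0))<c+\varepsilon$.*

*Proof.* On $\{g>0\}$ put $Q=\rho|\nabla g|/g$ and $E=\langle y,\nabla g\rangle/g$, so that $|E|\le Q$. Parametrize by $\rho$ a subanalytic arc in this set ending at $0$. Along it, $dy/d\rho=y/\rho+o(1)$, and $g$ is asymptotic to a positive multiple of $\rho^q$ for some rational $q$. Differentiating the expansion of $g$ gives $E+o(Q)\to q$. Hence, along the arc,

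$$\liminf Q\ge q,\qquad\text{and } E\to q\ \text{ if } Q\text{ is bounded.}\tag{5}$$

On a trajectory near $0$ we have $\dot g=-(1+O(\rho))|\nabla g|^2<0$. We may therefore use $v=-\log g$ as parameter, and we find

$$\Big|\frac{d\log\rho}{dv}\Big|\le\frac{1+C\rho}{Q},\qquad \frac{dt}{dv}=(1+O(\rho))\frac{\rho^2}{gQ^2}.\tag{6}$$

*A barrier.* Fix a rational $q>0$ and $0<\gamma_1<\gamma_2$, and let $S=\{\gamma_1\le F_q\le\gamma_2\}$. If $S$ accumulates at $0$, the minimum of $Q$ over the points of $S$ of norm $\rho$ is a subanalytic function of $\rho$. By curve selection and (5), its lower limit is at least $q$. Its Puiseux expansion then gives an exponent $\epsilon\in(0,1]$ with

$$Q\ge q-C\rho^\epsilon\qquad\text{on } S\text{ near }0.\tag{7}$$

While the trajectory is in $S$, (6) and (7) imply

$$\frac{d\log F_q}{dv}=-1-q\frac{d\log\rho}{dv}\le C\rho^\epsilon\le Ce^{-\epsilon v/q}.$$

The last function is integrable. Consequently, inside a ball whose radius depends only on $g,K,q,\gamma_1,\gamma_2$, no $K$-trajectory can pass from $F_q=\gamma_1$ to $F_q=\gamma_2$. In particular, each $F_q$ has a limit in $[0,\infty]$ along each trajectory.

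*The exponent.* Łojasiewicz's inequality gives $|dy/dv|\le Cg^{1-\beta}$, whence $\rho\le Ce^{-(1-\beta)v}$. Let $N=3/(1-\beta)$. If $Q\ge N$ for all large $v$, then (6) would give $-\log\rho\le 2v/N+C$, which is incompatible with this bound. So the trajectory meets $Z=\{g>0,\ Q\le N\}$ at arbitrarily late times.

The cluster values of $E$ as $y\to0$ in $Z$ form a subanalytic set. By curve selection and (5) they are rational, so they are finite in number. Let $q$ be one which is approached along the trajectory. Consider the part of $Z$ where $E$ lies in a small closed interval about $q$ containing no other cluster value. Every arc in this part has exponent $q$, by (5). Curve selection shows that $F_q$ and $1/F_q$ are bounded there near $0$. The limit $\gamma$ of $F_q$ along the trajectory is therefore finite and positive, and $q\ge3$ because $g=O(\rho^3)$.

*The time.* Since $-\log\rho=(v+\log F_q)/q$, the increment of $-\log\rho$ over $[v,v+1]$ tends to $1/q$. By (6), $\liminf\int_v^{v+1}Q^{-1}\ge1/q$. By (7), $Q^{-1}\le1/q+o(1)$ pointwise. Together these imply

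$$\int_v^{v+1}|Q^{-2}-q^{-2}|\to0 .\tag{8}$$

Also $\rho^2/g\sim\gamma^{-2/q}e^{(1-2/q)v}$. Integrating the second relation in (6), we get

$$t\sim\frac{\gamma^{-2/q}e^{(1-2/q)v}}{q(q-2)}\sim\frac{\rho^{2-q}}{\gamma q(q-2)} .$$

*The coefficient.* By (8), $Q\to q$ along a sequence of points of the trajectory tending to $0$. On the set $\{\gamma/2\le F_q\le2\gamma,\ Q\le q+1\}$, curve selection and (5) show that $E\to q$. Along our sequence, therefore,

$$\rho^2|\nabla F_q|^2=F_q^2\,(Q^2-2qE+q^2)\to0 .$$

Thus $\gamma$ is an asymptotic critical value of $F_q$, and (a) is proved.

For (b), choose $\varepsilon$ so that $F_p$ has no asymptotic critical value in $(c,c+2\varepsilon]$. For small $\delta$, the barrier with $\gamma_1=c+\varepsilon$ and $\gamma_2=c+2\varepsilon$ keeps $F_p$ below $c+2\varepsilon$. The limit of $F_p$ then lies in $[c,c+2\varepsilon]$. Hence $q=p$, and so $\gamma=c$. □

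**4.2. The alternation of directions.** For a quadratic, Akaike [3] observed that $s_k$ is nondecreasing. We adapt his argument, using the finite length estimate of [1], [16] to control the variation of the Hessian. The stability estimate (10) will be essential in §5. Here $\beta$ is a Łojasiewicz exponent of $\phi$.

PROPOSITION 2. *Let $M>0$ and $\eta>0$. There are $\delta,C>0$ with the following properties. Suppose that $|z_0|<\delta$, $r_0\ne0$ and $s_0\ge2\eta$. Then the algorithm never stops, each $z_k$ depends continuously on $z_0$, and*

$$|z_k|\le|z_0|+Ce_0^{1-\beta},\qquad s_k\ge s_0-Ce_0^{1-\beta}\ge\eta,\qquad \mu_k\ge\eta^2/2M .\tag{9}$$

*The sequence $z_k$ converges to a zero of $\phi$. The limits $s=\lim s_k$, $\mu=\lim\mu_{2k}$ and $\mu'=\lim\mu_{2k+1}$ exist, and for even $k$,*

$$|\mu-\mu_k|\le\frac{4M}\eta(s-s_k)+Ce_k^{1-\beta}.\tag{10}$$

*If $z_k\to0$, there are eigenvalues $a<b$ of $A$ such that*

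$$\mu+\mu'=a+b,\qquad s^2=\mu\mu'-ab=(\mu-a)(b-\mu),\tag{11}$$

*and every cluster point of $u_k$ has nonzero components in their two eigenspaces and no other component.*

*Proof.* Near $0$ we have $s_k^2\le|\Phi_ku_k|^2\le M\mu_k+o(1)$. So, as long as $z_k$ is in a small ball and $s_k\ge\eta$, we have $\mu_k\ge\eta^2/2M$ and Lemma 1(a) applies. Expanding $r(z_k-\theta_kr_k)$, we find

$$\frac{|r_{k+1}|}{|r_k|}=\frac{s_k}{\mu_k}+O(|r_k|),\qquad s_ku_{k+1}=-(\Phi_k-\mu_k)u_k+O(|r_k|).\tag{12}$$

In particular $r_{k+1}\ne0$ and $\langle u_k,u_{k+1}\rangle=O(|r_k|)$. Since $\Phi_{k+1}=\Phi_k+O(|r_k|)$, symmetry gives

$$-\langle u_k,(\Phi_{k+1}-\mu_{k+1})u_{k+1}\rangle=s_k+O(|r_k|).\tag{13}$$

By the Cauchy–Schwarz inequality,

$$s_{k+1}\ge s_k-C|r_k| .\tag{14}$$

Lemma 1(a), Łojasiewicz's inequality and the concavity of $t^{1-\beta}$ give

$$|r_k|\le C\Delta_ke_k^{-\beta}\le C\big(e_k^{1-\beta}-e_{k+1}^{1-\beta}\big).$$

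These bounds telescope, and the $\theta_k$ are bounded. For small $\delta$, induction shows that (9) holds for all $k$, and that

$$\sum_{j\ge k}|r_j|\le Ce_k^{1-\beta}.$$

Hence $z_k$ converges to a critical point, which is a zero of $\phi$ by Łojasiewicz's inequality. By (14) the bounded sequence $s_k$ converges. Continuity in $z_0$ holds because each $\alpha_k$ is a simple zero of $\chi'$.

Put $v_k=u_{k+2}-u_k$. Combining (13) with (12) at index $k+1$ gives $s_{k+1}\langle u_k,u_{k+2}\rangle=s_k+O(|r_k|)$. In view of (14),

$$|v_k|^2\le\frac2\eta(s_{k+1}-s_k)+C|r_k| .\tag{15}$$

Moreover,

$$\mu_{k+2}-\mu_k=2\langle v_k,(\Phi_k-\mu_k)u_k\rangle+\langle v_k,(\Phi_k-\mu_k)v_k\rangle+O(|r_k|).$$

The first term on the right is $O(|r_k|)$ by (12), because both $u_k$ and $u_{k+2}$ are orthogonal to $u_{k+1}$ up to $O(|r_k|)$. Therefore

$$|\mu_{k+2}-\mu_k|\le2M|v_k|^2+C|r_k| .$$

Summing this inequality and (15) proves that $v_k\to0$, that $\mu$ and $\mu'$ exist, and that (10) holds.

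Finally, let $z_k\to0$ and let $u$ be a cluster point of $u_k$. Two applications of (12), together with $v_k\to0$, give

$$(A-\mu)(A-\mu')u=s^2u .$$

Since $s>0$, the vector $u$ is not an eigenvector. Both roots $a<b$ of $(t-\mu)(t-\mu')-s^2$ must then be eigenvalues, and $u$ has the stated components. The sum and product of the roots give (11). □

**4.3. Convergence properties.** Suppose for the moment that $0=m<M$. We eliminate a second set of variables by the implicit function theorem; this is the Lyapunov–Schmidt reduction, used similarly in [6]. For small $y\in\ker A$, the function $w\mapsto\phi(y+w)$ is uniformly strongly convex near $0$ on the range of $A$. Its minimizer $W(y)$ is analytic and is $O(|y|^2)$. Set

$$g(y)=\phi(y+W(y)).$$

Then $g\ge0$, $g=O(|y|^3)$ and $\nabla g(y)=r(y+W(y))$. For $y=Pz$, strong convexity gives $|z-y-W(y)|\le C|r(z)|$. As the mixed block of $\Phi(z)$ is $O(|z|)$, it follows that

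$$\begin{gathered}Pr(z)=\nabla g(y)+O(|z||r(z)|),\qquad 0\le\phi(z)-g(y)\le C|r(z)|^2,\\ |z-y|\le C(|y|^2+|r(z)|).\end{gathered}\tag{16}$$

LEMMA 2. *Let $0=m<M$ and $\eta,\zeta>0$. There are $K$ and a ball about $0$ with the following property. Suppose that a sequence as in Proposition 2 stays in this ball, tends to $0$, and satisfies $|Pu_k|\ge\zeta$ for all $k$. Then the polygonal curve passing through $y_k=Pz_k$ at time $t_k=\theta_0+\dots+\theta_{k-1}$ is a $K$-trajectory of $g$. Moreover $|z_k|\sim|y_k|$ and $e_k\sim g(y_k)$.*

*Proof.* In a small ball, (16) and $|Pr_k|\ge\zeta|r_k|$ give

$$0<|r_k|\le2|\nabla g(y_k)|/\zeta=O(|y_k|^2).$$

Hence $|z_k|=|y_k|(1+O(|y_k|))$, and on $[t_k,t_{k+1}]$,

$$\dot y=-Pr_k=-\nabla g(y_k)+O(|y_k||\nabla g(y_k)|).$$

On this interval $y-y_k=O(|\nabla g(y_k)|)$, and the Hessian of $g$ is $O(|y_k|)$. Thus $\nabla g(y)$ differs from $\nabla g(y_k)$ by a relative error $O(|y_k|)$. It does not vanish, so $g(y)>0$, and the required differential inequality follows. All the constants depend only on the problem, $\eta$ and $\zeta$.

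For each fixed $N$, as $y\to0$,

$$0\le g(y-N\nabla g(y))=g(y)-(N-o(1))|\nabla g(y)|^2 .$$

Therefore $|\nabla g|^2=o(g)$, and (16) gives $e_k\sim g(y_k)$. □

THEOREM 2 (Exact rate). *Let $f$ and $h$ be analytic, and let $\{x^k\}$ be a convergent sequence. Then $s=\lim s_k$ exists. If $s=0$, then $I_k\to\infty$ for every gauge. If $s>0$, there are eigenvalues $0\le a<b$ of $A$ with $s\le(b-a)/2$, and one of the following holds.*

(i) *$a>0$, and $e_{k+1}/e_k\to s^2/(ab+s^2)$.*

(ii) *$a=0$, and for a pair $(q,\gamma)$ from the finite set of Proposition 1,*

$$|z_k|\sim\Big(\frac{2s^2}{\gamma q(q-2)\,b\,k}\Big)^{1/(q-2)},\qquad e_k\sim\gamma|z_k|^q .\tag{17}$$

*Proof.* If $s_k\to0$, apply Theorem 1. Otherwise $M>0$, and Proposition 2 applies from some index on, with $0<2\eta<\limsup s_k$. The bound on $s$ follows from (11).

If $a>0$, Lemma 1(a) and (12) give

$$\frac{\Delta_{k+1}}{\Delta_k}\to\frac{s^2}{\mu\mu'}=\frac{s^2}{ab+s^2}<1 .$$

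The tails $e_k=\sum_{j\ge k}\Delta_j$ have the same limiting ratio.

If $a=0$, then $\liminf|Pu_k|>0$, and Lemma 2 applies after finitely many terms are discarded. By (11),

$$\theta_k+\theta_{k+1}\to\frac1\mu+\frac1{\mu'}=\frac b{s^2},$$

so $t_k\sim bk/2s^2$. Proposition 1(a) now gives (17). □

**5. The worst starting points at a strict minimizer.**

**5.1. The order of growth.** Assume now that $x^*$ is a strict local minimizer of an analytic problem. The minimum of $\phi$ on a small sphere is a positive subanalytic function of the radius. Hence

$$\min_{|z|=\rho}\phi(z)\sim c\rho^p\tag{18}$$

for some $c>0$ and rational $p\ge2$. If $m=0$, then $p\ge3$.

Gwoździewicz [12] showed that $p$ determines the Łojasiewicz exponent. We need the constant as well.

LEMMA 3. *The function $\omega(t)=p^2c^{2/p}t^{2-2/p}$ is a gauge.*

*Proof.* Only (1) needs proof. If it fails, curve selection gives an arc $z(\rho)$, with $|z(\rho)|=\rho$, on which $|r|\le pc_1\phi^{1-1/p}$ for some $c_1<c^{1/p}$. Since $|dz/d\rho|\to1$, the derivative of $\phi^{1/p}$ along the arc is at most $c_1+o(1)$. Integrating from $0$ contradicts (18). □

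**5.2. Attainment of the natural rate.** Formula (17) suggests that the slowest sequences are those with $b=M$, $s=M/2$ and $(q,\gamma)=(p,c)$. We show that all these conditions can be met exactly, whatever the higher order terms of the problem.

THEOREM 3 (Sharp rate). *Let $f$ and $h$ be analytic, let $x^*$ be a strict local minimizer, and let $p,c$ be given by* (18).

(a) *Suppose that $0=m<M$. For every convergent sequence, the limit $\Gamma=\lim k^{p/(p-2)}e_k$ exists and*

$$\Gamma\le\Gamma^*:=c\Big(\frac M{2cp(p-2)}\Big)^{p/(p-2)} .$$

*Every neighborhood of $x^*$ contains a feasible starting point whose sequence converges to $x^*$ with $\Gamma=\Gamma^*$. For each $\varepsilon>0$, it also contains a nonempty relatively open set of feasible starting points whose sequences converge to $x^*$ with $\Gamma>\Gamma^*-\varepsilon$.*

(b) *Suppose that $0<m<M$. Every neighborhood of $x^*$ contains a feasible starting point whose sequence converges to $x^*$ with $e_{k+1}/e_k\to((M-m)/(M+m))^2$.*

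*Proof. The bound in* (a). Lemma 3 and (4) give $\limsup k^{p/(p-2)}e_k\le\Gamma^*$. The limit is zero if $s=0$, and also in case (i) of Theorem 2. In case (ii), (17) and (18) imply $q\le p$, and $e_k$ is asymptotic to a positive multiple of $k^{-q/(q-2)}$. The limit is then zero if $q<p$ and positive if $q=p$. Thus $\Gamma$ exists.

*Choice of constants.* We treat attainment in (a) and (b) together. Put $D=(M-m)/2$, $\eta=D/4$ and $C_1=4M/\eta$. Choose $D_0\in(D/2,D)$ so that $b-a<2D_0$ for every pair of eigenvalues $a<b$ other than $(m,M)$.

If $m=0$, a unit vector $u$ in the range of $A$ satisfies $|Au-\langle u,Au\rangle u|\le(M-m_+)/2<D_0$. By compactness there is then a $\zeta>0$ such that, for all unit vectors,

$$|Au-\langle u,Au\rangle u|\ge D_0\quad\text{implies}\quad|Pu|\ge\zeta .\tag{19}$$

Finally choose $\xi_0>0$ with $\sqrt{D^2-\xi_0^2}>D_0$ and $C_1\xi_0\le D/4$.

*A curve of starting points.* For $|\xi|\le\xi_0$ put $\psi(\xi)=\sqrt{(D+\xi)/(D-\xi)}$. Let $w_+$ be a unit eigenvector for $M$. If $m>0$, let $w_-$ be a unit eigenvector for $m$, and for small $\rho>0$ take

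$$z_0=\rho A^{-1}\big(w_-+\psi(\xi)w_+\big).$$

If $m=0$, we first note that $\liminf_{y\to0}g(y)/|y|^p=c$. Indeed, $g(y)=\phi(y+W(y))\ge(c-o(1))|y|^p$. Conversely, let $z$ attain the minimum in (18). Then $\phi(z)=o(\rho^2)$, which forces $|Pz|\sim\rho$, and $g(Pz)\le\phi(z)$. For this point $y=Pz$ we thus have $F_p(y)\to c$ as $\rho\to0$. Also $\nabla g(y)\neq0$, by Łojasiewicz's inequality. Take

$$w_-=\frac{\nabla g(y)}{|\nabla g(y)|},\qquad z_0=y+W(y)+\frac{|\nabla g(y)|}M\,\psi(\xi)w_+ .$$

In both cases $r_0$ is a positive multiple of $w_-+\psi(\xi)w_++o(1)$. Hence, uniformly in $\xi$ as $\rho\to0$,

$$\mu_0=m+D+\xi+o(1),\qquad s_0=\sqrt{D^2-\xi^2}+o(1).$$

For small $\rho$, Proposition 2 applies. The sequence tends to $0$, because $0$ is an isolated zero of $\phi$. By (9), uniformly in $k$ and $\xi$,

$$z_k=o(1),\qquad s_k\ge\sqrt{D^2-\xi^2}-o(1).\tag{20}$$

Thus $s>D_0$, which forces $(a,b)=(m,M)$. Define $X(\xi)=\mu-(m+D)$. By (11), $s^2=D^2-X^2$, so (20) gives $|X|\le2\xi_0$ for small $\rho$.

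*A zero of $X$.* Since $s\le D$, estimate (10) gives, for even $k$,

$$|X-(\mu_k-m-D)|\le B_k:=C_1(D-s_k)+Ce_k^{1-\beta}.\tag{21}$$

We use the inequality $D-\sqrt{D^2-t^2}\le t^2/D$ for $|t|\le D$. At $\xi=\pm\xi_0$ it gives $B_0\le\xi_0/4+o(1)$. We may therefore fix $\rho$ so small that $X(-\xi_0)<0<X(\xi_0)$.

Suppose that $X(\xi)>0$. As $k\to\infty$ through even values,

$$\mu_k-m-D\to X,\qquad B_k\to C_1\big(D-\sqrt{D^2-X^2}\big)\le C_1X^2/D\le X/2 .$$

So $\mu_k-m-D>B_k$ for some even $k$. This inequality involves only finitely many iterations, and it persists for nearby $\xi$. By (21), $X>0$ there as well. The set $\{X>0\}$ is thus open in $[-\xi_0,\xi_0]$, and by the same argument so is $\{X<0\}$. Both are nonempty and the interval is connected, so $X(\xi)=0$ for some $\xi$. For this starting point $s=D$.

*The resulting rates.* If $m>0$, Theorem 2(i) gives the limiting ratio

$$\frac{D^2}{mM+D^2}=\Big(\frac{M-m}{M+m}\Big)^2,$$

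which proves (b).

If $m=0$, then (19) and (20) show that, for small $\rho$, we have $|Pu_k|\ge\zeta$ for all $k\ge0$ and all $\xi$. Lemma 2 provides a $K$-trajectory starting at $y$, with $K$ independent of $\rho$. It lies in a ball of radius $o(1)$, and $F_p(y)=c+o(1)$. For small $\rho$, Proposition 1(b) gives $(q,\gamma)=(p,c)$. Since $b=M=2D$, (17) becomes

$$\Gamma=\Gamma^*(s/D)^{2p/(p-2)} .\tag{22}$$

At the zero of $X$ this equals $\Gamma^*$.

The derivation of (22) used only that $z_0$ is small, that $s_0$ exceeds $D_0$ by a fixed margin, and that $F_p(Pz_0)$ is close to $c$. These conditions hold throughout a neighborhood of the starting point with $\xi=0$. If $\rho$ and this neighborhood are small enough, (9) makes $s$ as close to $D$ as we wish on all of it. This gives the open set in (a). □

When $m=M$, no construction is needed. By Theorem 1 and Lemma 3, every convergent sequence then has $e_{k+1}/e_k\to0$ if $M>0$, and $k^{p/(p-2)}e_k\to0$ if $M=0$.

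**5.3. Comparison with the sufficient decrease estimate.** The usual argument rests on $\Delta_k\ge(1-o(1))|r_k|^2/2M$. Even with the gauge of Lemma 3, it gives the constant $4^{p/(p-2)}\Gamma^*$. The loss arises because it allows the gradient to be as small as the gauge permits while also meeting the largest curvature. The proof of Theorem 1 shows that these two events exclude each other.

As an illustration, consider

$$\text{Minimize }\tfrac12x_1^2+(1-x_3)^2\quad\text{subject to }x_1^2+x_2^2+x_3^2=1,$$

with $x^*=(0,0,1)$ and $x_3$ basic. Here

$$\phi(z)=\tfrac12z_1^2+\tfrac14|z|^4+O(|z|^6),$$

so $m=0$, $M=1$, $p=4$ and $c=\frac14$. Sufficient decrease gives $\limsup k^2e_k\le\frac14$. Theorem 3 shows that $\lim k^2e_k$ exists, is at most $\frac1{64}$, and equals $\frac1{64}$ for suitable starting points.

The minimizer in this example is isolated, yet convergence is sublinear from an open set of starting points. The linear convergence asserted in [11, Theorem 2] therefore cannot hold without the positive definiteness used in its proof. Our lower bounds concern the linesearch only: other step size rules can be much faster under fourth order growth [7].

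**6. Conclusion.** The natural rate of the reduced gradient method keeps its meaning when the reduced Hessian is singular. At a strict minimizer of an analytic problem with $0=m<M$, the Kantorovich ratio is replaced by the decay $\Gamma^*k^{-p/(p-2)}$. Neither the exponent nor the constant can be improved for any such problem.

Some questions remain open. For sequences with $s_k\to0$, which include all those with $M=0$, we have shown that $I_k\to\infty$ but have not found the exact rate. At nonisolated minimizers, Theorems 1 and 2 apply, but we have not identified the slowest sequences. Inexact restoration and inequality constraints have not been treated.
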